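\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\mathrm{med}}
\newcommand{\Risk}{\mathrm{Risk}}

\begin{document}

\title{Minimax and adaptive rates for extreme value generalized additive models with a covariate-dependent second-order parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Excesses over a high threshold are often modeled by a generalized Pareto distribution whose shape and log-scale are additive in the covariates. The known rate of convergence for this model depends on the least favorable value of the second-order parameter $\rho(z)$. We show that additivity can give a polynomially faster rate. For components of smoothness $m$, the minimax rate in $L_2$ and $L_\infty$ is $N^{-1/(2+1/m+1/r^*)}$ up to logarithmic factors, where $r^*=\min_j\min_t\max\{|\rho(z)|:z^{(j)}=t\}$. We also determine all exponents that one estimator can attain when the function $\rho$ is unknown. Here the answers for $L_2$ and $L_\infty$ differ. We need neither concavity of the likelihood nor a restriction on the sign of the shape function.
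\end{abstract}

\section{Introduction}

The generalized Pareto distribution (GPD) is the limit law of excesses over a high threshold. Pickands (1975) estimated its shape and scale from two quantiles of the excesses, and Smith (1987) studied the maximum likelihood estimator. The attainable accuracy depends on the second-order parameter $\rho$, which measures how fast the limit is approached. Hall and Welsh (1984) and Drees (2001) established the minimax rate $N^{\rho/(1-2\rho)}$ for a sample of size $N$. Carpentier and Kim (2015) and Lederer et al.\ (2025) studied adaptation to an unknown $\rho$.

When covariates are available, the shape and scale become functions. Davison and Smith (1990) used linear models, and Daouia et al.\ (2013) analyzed kernel estimators. De Haan and Zhou (2021) and Li and Peng (2026) treated a shape that varies smoothly in time. Chen and Zhou (2026) allowed many covariates but kept the shape constant. For a shape that depends on several covariates, Chavez-Demoulin and Davison (2005) introduced the generalized additive model (GAM), and Youngman (2022) implemented it in the package {\sf evgam}. As in mean regression (Stone 1985), the purpose of additivity is to retain a one-dimensional rate.

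The work closest to ours is Yoshida (2023), who developed asymptotic theory for the penalized spline likelihood estimator in this model. Theorem 1 of that paper bounds the $L_2$-error of the shape and the log-scale by the order
\begin{equation}\label{old}
\sqrt{K/(Np_N)}+K^{-m}+p_N^{\,r_{\min}}.
\end{equation}
Here $K$ is the number of knots, $m$ is the order of the penalty, $p_N$ is the exceedance probability, and $r_{\min}$ is the infimum of $r=-\rho$ over the covariate space. The best choice of $(K,p_N)$ in (\ref{old}) gives $N^{-\kappa(r_{\min})}$, where
\[
\kappa(a)=\frac{1}{2+1/m+1/a}.
\]
The theorem assumes a concave expected log-likelihood and a shape function that has a fixed sign and exceeds $-1/2$. It comes with no lower bound, and its optimal threshold depends on unknown quantities.

The second-order parameter usually varies with the covariates. For Student's distribution with shape $\gamma(z)$, for example, $r(z)=2\gamma(z)$. An additive function, however, is determined by its values on a small part of the covariate space, so the regions where the GPD fits poorly need not be used. We prove three results based on this observation.

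First, $r_{\min}$ can be replaced by $r^*$, which is obtained by maximizing $r$ on each coordinate slice $\{z^{(j)}=t\}$ and then taking the worst slice. The rate $N^{-\kappa(r^*)}$ is minimax in $L_2$ and $L_\infty$ up to logarithmic factors. Second, for any family of candidate functions $r$, we give a necessary and sufficient condition for prescribed exponents to be attained by a single estimator. Third, when nothing is known about $r$, we obtain an explicit exponent in terms of the medians of $r$ on the slices. It cannot be improved for one $r$ without a loss for another. In the example of Section 4.2, (\ref{old}) gives $N^{-2/13}$, whereas our estimator attains the minimax $L_2$-rate $N^{-14/43}$ without knowing $r$.

To our knowledge, neither the role of $r^*$ nor the limits of adaptation to a function $\rho$ have been identified before. Related questions have been studied for finitely many data sources. Daouia et al.\ (2024) pooled tail index estimators across samples, and Chakraborty and Maity (2026) examined the cost of unknown source biases in transfer learning. The median enters our result for the same reason as the majority rule for invalid instruments of Kang et al.\ (2016).

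Section 2 collects the notions from extreme value theory, and Section 3 defines the model and the basic estimator. The conditions and theorems are in Section 4, followed by conclusions in Section 5. The Appendix contains all proofs.

\section{Preliminaries}

\subsection{Extreme value theory}

The GPD with shape $\gamma\in\mathbb R$ and scale $\sigma>0$ has distribution function $H(y/\sigma|\gamma)$, $y\ge0$, where $H(y|\gamma)=1-(1+\gamma y)_+^{-1/\gamma}$. Formulas at $\gamma=0$ are read as limits. The logarithm of its $\alpha$-quantile is $\log\sigma+b(\alpha,\gamma)$, where
\[
b(\alpha,\gamma)=\log\frac{(1-\alpha)^{-\gamma}-1}{\gamma}.
\]
The function $b$ is smooth on $(0,1)\times\mathbb R$, and $\partial b/\partial\alpha>0$. Put $\alpha_1=1/2$ and $\alpha_2=3/4$. The estimator of Pickands (1975) rests on the identity
\begin{equation}\label{pick}
b(\alpha_2,\gamma)-b(\alpha_1,\gamma)=\log(1+2^\gamma).
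\end{equation}

Suppose that a distribution satisfies the second-order condition with an auxiliary function of order $t^\rho$, $\rho<0$. Then the distribution of the excess over a threshold with exceedance probability $\pi$ differs from a GPD by $O(\pi^{-\rho})$, locally uniformly on the standardized scale (de Haan and Ferreira 2006, Section 2.3). We only assume a bound of this kind.

\subsection{Extreme value theory in regression}

Let $Y$ be the response and $V=(X,Z)$ the covariate, with values $v=(x,z)\in\mathcal X\times\cZ$. Here $\mathcal X$ is a subset of the unit ball of $\mathbb R^p$, $p\ge0$, and $\cZ=[0,1]^d$. As in Yoshida (2023), a family of threshold functions is given. We index it by a level $w=1,2,\ldots$, so that $\tau_1(v)\le\tau_2(v)\le\cdots$. Put $\pi_0=1$ and
\[
\pi_w(v)=P(Y>\tau_w(v)\mid V=v),\qquad
F_w(y|v)=P(Y-\tau_w(v)\le y\mid Y>\tau_w(v),V=v).
\]
For the shape function $\gamma_0$ and the scale functions $\sigma_w$, we measure the error of the GPD approximation by
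\[
\eta_w(v)=\sup_{1/4\le\alpha\le7/8}\left|F_w\bigl(\sigma_w(v)e^{b(\alpha,\gamma_0(v))}\,\big|\,v\bigr)-\alpha\right|.
\]
This is at most the Kolmogorov distance between $F_w(\cdot|v)$ and $H(\cdot/\sigma_w(v)|\gamma_0(v))$.

A \emph{profile} is a Lipschitz function $r:\cZ\to(0,\infty)$. It represents $-\rho$; if $\rho$ also depends on $x$, it represents $-\sup_x\rho(x,z)$. A \emph{slice} is a set $\cZ_{j,t}=\{z\in\cZ:z^{(j)}=t\}$ with $1\le j\le d$ and $t\in[0,1]$. Each slice carries its uniform probability measure. Define
\begin{align*}
r^*&=\min_{j}\min_{t}\max_{z\in\cZ_{j,t}}r(z),\\
r^{\med}&=\max\bigl\{a:\ \{r\ge a\}\text{ has measure at least $1/2$ in every slice}\bigr\}.
\end{align*}
Then $r_{\min}\le r^{\med}\le r^*$. The three numbers coincide if $d=1$ or if $r$ is constant.

\section{Extreme Value Generalized Additive Models}

\subsection{Peak over threshold}

Let $(Y_i,V_i)$, $i=1,\ldots,N$, be independent copies of $(Y,V)$. For a region $S\subset\cZ$ and a level $w$, we use the observations with $Z_i\in S$ and $Y_i>\tau_w(V_i)$. We fit two quantiles of their log-excesses $U_i=\log\{Y_i-\tau_w(V_i)\}$ with the check function $\varrho_\alpha(y)=y\{\alpha-I(y<0)\}$ of Koenker and Bassett (1978). The criterion for $(\gamma,\sigma)$ is
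\begin{equation}\label{crit}
\sum_{i:\,Z_i\in S,\ Y_i>\tau_w(V_i)}\ \sum_{l=1}^2\varrho_{\alpha_l}\bigl(U_i-\log\sigma(V_i)-b(\alpha_l,\gamma(V_i))\bigr).
\end{equation}
Chernozhukov (2005) and Daouia et al.\ (2013) also combined conditional quantiles with Pickands' idea. Unlike the likelihood, (\ref{crit}) is well behaved for every real shape.

\subsection{Generalized additive model}

We call $f$ \emph{additive} if $f(v)=x^\top\beta+\sum_{j=1}^dg_j(z^{(j)})$ with bounded measurable $g_j$. The intercept is absorbed in the $g_j$. Fix a real $m\ge1$ and a constant $L\ge\max(10,p)$, and put $m'=\lceil m\rceil-1$. The H\"older norm is
\[
\|g\|_{C^m}=\max_{0\le i\le m'}\|g^{(i)}\|_\infty+\sup_{t\ne t'}\frac{|g^{(m')}(t)-g^{(m')}(t')|}{|t-t'|^{m-m'}}.
\]
Let $\Theta$ be the set of pairs $\theta=(\gamma,s)$ of additive functions, each having a representation with $|\beta|+\sum_j\|g_j\|_{C^m}\le L$. The model is
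\begin{equation}\label{model}
\theta_0=(\gamma_0,s_0)\in\Theta,\qquad
\log\sigma_w(v)=u_w+s_0(v)+\psi_w(\gamma_0(v),v),\qquad |u_w|\le Lw.
\end{equation}
The intercepts $u_w$ are unknown. The offset $\psi_w$ is a known measurable function that is Lipschitz in its first argument with constant $\Lambda_w\in[1,Lw]$. The model of Yoshida (2023) has $\psi_w=0$, so that $\Lambda_w=1$. Remark \ref{examples} explains the use of other offsets.

For each integer $K\ge1$ there is a finite set $\Theta_K\subset\Theta$ with $\log|\Theta_K|\le CK$ that approximates every member of $\Theta$ uniformly within $K^{-m}$. Indeed, a ball of $C^m[0,1]$ has uniform $\eps$-entropy $O(\eps^{-1/m})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Thus $K$ plays the part of the number of knots.

Put $L'=4\lceil m\rceil L$, and let $\cT$ be a finite set of pairs of additive functions bounded by $L'$. The \emph{fit on $(S,w,\cT)$} is the minimizer $(\hat\gamma,\hat s,\hat u)$ of (\ref{crit}), with $\log\sigma=u+s+\psi_w(\gamma,\cdot)$, over
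\[
(\gamma,s)\in\cT,\qquad u\in N^{-1}\mathbb Z,\quad |u|\le3L'w.
\]
Ties are broken in a fixed order. We write $\hat\theta=(\hat\gamma,\hat s)$ and $\log\hat\sigma=\hat u+\hat s+\psi_w(\hat\gamma,\cdot)$. These functions are defined on the whole covariate space, including the part outside $S$.

The regions are built from overlapping cubes. For even $M$, let $I_i=[(i-1)/M,(i+1)/M]$, $1\le i<M$, and let $\cB_M$ be the set of cubes $I_{i_1}\times\cdots\times I_{i_d}$. A family $\cG\subset\cB_M$ is \emph{transversal} if, for all $j$ and $i$, some cube of $\cG$ has $j$th side $I_i$. For a profile $r$, write $r_B=\max_Br$. Then
\begin{equation}\label{trans}
\{B\in\cB_M:r_B\ge r^*\}\quad\text{is transversal.}
\end{equation}
To see this, take a point of $\cZ_{j,i/M}$ at which $r\ge r^*$, and a cube with $j$th side $I_i$ that contains it.

\section{Asymptotic Theory}

\subsection{General condition}

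For a profile $r$, let $\cP(r)$ be the class of distributions that satisfy the following conditions for all $w\ge1$, $v=(x,z)$ and $v'=(x',z')$.

\begin{itemize}
\item[(C1)] $Z$ has a density with values in $[1/L,L]$, and the eigenvalues of $\mathrm{Var}(X\mid Z)$ are at least $1/L$.
\item[(C2)] The model (\ref{model}) holds.
\item[(C3)] $\eta_w(v)\le L\pi_w(v)^{r(z)}$.
\item[(C4)] $\pi_{w-1}(v)/L\le\pi_w(v)\le Le^{-w/L}$ and $\pi_w(v)\le L\exp(Lw|z-z'|_\infty)\pi_w(v')$.
\end{itemize}

(C1) is a usual design condition for partially linear additive models. Under (C2), $\gamma_0$ may change sign and may be smaller than $-1/2$. (C3) is the conditional second-order bound. (C4) says that the exceedance probabilities decrease geometrically in $w$ and are comparable at nearby values of $z$. They may have different orders at distant values of $z$. This matters because, under a common threshold, the exceedances concentrate where the tail is heaviest (Yang 2025). (C4) lets $x$ change $\pi_w$ only by a bounded factor, so a continuous covariate with a stronger effect should be included in $Z$.

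The upper bounds hold for any thresholds and offsets. A lower bound requires specifying them, since thresholds can themselves reveal $\gamma_0$. We consider three scenarios, which correspond to positive, negative and zero shape.

\begin{itemize}
\item[(S1)] $\tau_w=e^w$, and either $\psi_w=0$ or $\psi_w(\gamma,v)=\log\max(\gamma,1/L)$.
\item[(S2)] $\tau_w=-e^{-w}$ and $\psi_w=0$.
\item[(S3)] $\tau_w=w$ and $\psi_w=0$.
\end{itemize}

\begin{remark}\label{examples}
Let $p=0$, assume (C1), and let $\gamma_0>0$ be additive with $C^m$ components. Suppose that, uniformly in $z$,
\[
P(Y>y\mid Z=z)=c(z)y^{-1/\gamma_0(z)}\{1+O(y^{-r(z)/\gamma_0(z)})\},\qquad y\to\infty,
\]
where $c$ is measurable and bounded away from $0$ and $\infty$. For $\tau_w=e^w$ and $\sigma_w=\gamma_0e^w$, we have $\pi_w\asymp e^{-w/\gamma_0}$ and $\eta_w=O(\pi_w^r)$. Hence (C1)--(C4) hold for large $L$, with $u_w=w$, $s_0=0$ and the second offset in (S1). The offset is needed because $\log\gamma_0$ is generally not additive. In this case the thresholds use no knowledge of the distribution.

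As a second example, let $Y$ given $V$ be a GPD with additive shape $\gamma_0$ and additive log-scale $s_0$, and let $\tau_w$ be its $(1-e^{-w})$-quantile. Then $\log\sigma_w=s_0+w\gamma_0$, so the offset is $w\gamma$. Here $\gamma_0$ may change sign.
\end{remark}

\subsection{Main results}

Let $\|f\|_{L_2}$ be the $L_2$-norm under the distribution of $V$. We begin with a single level $w$.

\begin{theorem}\label{T1}
Suppose that {\rm (C1)--(C3)} hold. Let $S$ be the union of a transversal family in $\cB_M$. Assume that $r(z)\ge a>0$ and $p_N/L\le\pi_w(v)\le Lp_N$ whenever $z\in S$. Let $K\ge\log(Nw)$ and
\[
\eps_N=\Lambda_w^4\left\{\sqrt{\frac{K}{Np_N}}+K^{-m}+p_N^{\,a}\right\}.
\]
There are $c,C>0$, depending only on $(L,m,p,d,M,a)$, such that if $\eps_N\le c$, then the fit on $(S,w,\Theta_K)$ satisfies
\[
\|\hat\gamma-\gamma_0\|_{L_2}+\|\log\hat\sigma-\log\sigma_w\|_{L_2}\le C\eps_N
\]
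with probability at least $1-e^{-K}$. If $K\asymp N^{\kappa(a)/m}$ and $p_N\asymp N^{-\kappa(a)/a}$, then $\eps_N\asymp\Lambda_w^4N^{-\kappa(a)}$.
\end{theorem}

For $S=\cZ$, $a=r_{\min}$ and $\psi_w=0$, this is the bound (\ref{old}), without concavity or sign conditions. By (\ref{trans}) and the continuity of $r$, a transversal region on which $r\ge a$ exists for every $a<r^*$. The norms in Theorem \ref{T1} are still taken over the whole covariate space.

Theorem \ref{T1} asks that $\pi_w$ have the same order throughout $S$. Yoshida (2023) does not list such a condition, but the lower bound of order $p_N$ for the Hessian in Lemma 7 of that paper calls for one. The remaining theorems dispense with it by choosing a level in each cube from the data.

For additive $f=x^\top\beta+g(z)$, a box $R\subset\cZ$ and $q\in\{2,\infty\}$, let
\[
|f|_{R,q}=|\beta|+\|g\|_{L_q(R)},\qquad [f]_{R,q}=\inf_{c\in\mathbb R}|f-c|_{R,q},
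\]
where $L_q(R)$ refers to the uniform probability measure on $R$. By Lemma \ref{stab}, $|f|_{\cZ,2}$ is equivalent to $\|f\|_{L_2}$, and $|f|_{\cZ,\infty}$ clearly dominates the $L_\infty$-norm. Since (\ref{model}) identifies $s_0$ only up to a constant, we put
\[
D_{R,q}(\theta,\theta')=|\gamma-\gamma'|_{R,q}+[s-s']_{R,q},\qquad
\Risk_q(\hat\theta,r)=\sup_{P\in\cP(r)}\bigl\{E\,D_{\cZ,q}(\hat\theta,\theta_0)^2\bigr\}^{1/2}.
\]

\begin{theorem}\label{T2}
Let $r$ be a profile and $q\in\{2,\infty\}$. There are $c,C>0$ such that, for large $N$,
\[
\inf_{\hat\theta}\Risk_q(\hat\theta,r)\le C(\log N)^{d+8}N^{-\kappa(r^*)},
\]
and, in each scenario {\rm (S1)--(S3)},
\[
\inf_{\hat\theta}\Risk_q(\hat\theta,r)\ge c(\log N)^{-1/2}N^{-\kappa(r^*)}.
\]
In {\rm (S1)} and {\rm (S2)}, the lower bound holds for the shape function alone.
\end{theorem}

The gain over (\ref{old}) is a power of $N$ whenever $r^*>r_{\min}$. For example, Student's distribution with $1/\gamma_0(z)$ degrees of freedom and $\gamma_0=\sum_jg_j$ has $r=2\gamma_0$, and
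\[
r_{\min}=2\min\gamma_0,\qquad r^*=2\bigl\{\max\gamma_0-\max_j(\max g_j-\min g_j)\bigr\}.
\]
Thus $r^*>r_{\min}$ as soon as two components are nonconstant.

\begin{remark}
The last display of Theorem 1 of Yoshida (2023) states the optimized rate as $N^{\rho/(1-2\rho+1/m)}$, with $\rho=-r_{\min}$. Balancing the terms of (\ref{old}) gives $N^{\rho/(1-2\rho-\rho/m)}=N^{-\kappa(-\rho)}$, and we use this value in comparisons. The two agree only at $\rho=-1$. For constant $\rho<-1$, Theorem \ref{T2} shows that the former rate cannot hold uniformly over $\cP(r)$.
\end{remark}

Next, suppose that the profile is only known to lie in a set $\cR$. We call $\zeta:\cR\to(0,1/2)$ \emph{attainable in $L_q$} if there are one sequence of estimators and a constant $A$ such that
\[
\Risk_q(\hat\theta,r)=O\bigl((\log N)^AN^{-\zeta(r)}\bigr)\qquad\text{for every }r\in\cR.
\]
Write $r\wedge r'$ for the pointwise minimum of two profiles, and let
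\[
\kappa_2(a)=\frac1{2+1/a},\qquad\kappa_\infty(a)=\kappa(a).
\]

\begin{theorem}\label{T3}
Let $\cR$ be any set of profiles and $q\in\{2,\infty\}$. If
\begin{equation}\label{char}
\zeta(r)\le\kappa(r^*)\quad\text{and}\quad\min\{\zeta(r),\zeta(r')\}\le\kappa_q\bigl((r\wedge r')^*\bigr)\qquad\text{for all }r,r'\in\cR,
\end{equation}
then $\zeta$ is attainable in $L_q$, with $A=d+8$. In each scenario {\rm (S1)--(S3)}, condition {\rm (\ref{char})} is also necessary.
\end{theorem}

Two profiles may favor different regions, and the data in these regions may suggest different values of $\theta_0$. The conflict has to be resolved with observations that are reliable under both profiles, which explains $r\wedge r'$. In $L_2$, resolving it costs only the parametric exponent $\kappa_2$. In $L_\infty$, it costs the nonparametric exponent. If any two profiles in $\cR$ are ordered pointwise, then $\zeta(r)=\kappa(r^*)$ satisfies (\ref{char}). The next theorem treats the opposite case, in which nothing is known.

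\begin{theorem}\label{T4}
Let $\cR$ be the set of all profiles and $q\in\{2,\infty\}$. Then
\[
\zeta_q(r)=\min\{\kappa(r^*),\kappa_q(r^{\med})\}
\]
is attainable in $L_q$. In each scenario {\rm (S1)--(S3)}, an attainable $\zeta$ with $\zeta\ge\zeta_q$ on $\cR$ must equal $\zeta_q$.
\end{theorem}

In $L_\infty$, the exponent is $\kappa(r^{\med})$. In $L_2$, it equals the minimax exponent $\kappa(r^*)$ exactly when
\[
1/r^{\med}\le1/r^*+1/m.
\]
In both norms it is at least $\kappa(r_{\min})$, although the estimator does not use $r$.

For illustration, take $d\ge2$, $m=2$ and $r(z)=1+\frac34\cos(2\pi\sum_jz^{(j)})$. Then $r_{\min}=1/4$, $r^{\med}=1$ and $r^*=7/4$. The exponent from (\ref{old}) is $2/13$, and the minimax exponent is $14/43$. Theorem \ref{T4} gives $14/43$ in $L_2$ and $2/7$ in $L_\infty$.

\section{Conclusion}

In additive GPD regression, the minimax exponent is determined by the best second-order parameter on the worst coordinate slice. When the second-order function is unknown, the pairwise condition (\ref{char}) describes all attainable exponents in $L_2$ and $L_\infty$.

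Our estimators search over finite nets and use $m$ and $L$. They establish what is statistically possible, and we make no claim about their computational cost or about the penalized likelihood estimator in {\sf evgam}. A practical spline version and the exact logarithmic factors remain open. The family of thresholds is also taken as given. This costs nothing for the heavy tails of Remark \ref{examples}, but for negative shape it presupposes knowledge of the endpoint.

\appendix

\section{Outline of proof of theorems}

Lemma \ref{stab} shows that an additive function is controlled by its values on a transversal family. Lemma \ref{oracle} is an oracle inequality for one fit. Together they give Theorem \ref{T1}.

For the other upper bounds, we use cubes with side of order $1/\log N$. On such a cube, the exceedance probability and the bound in (C3) are constant up to bounded factors (Lemma \ref{levels}). Lemma \ref{pilot} constructs a pilot estimator for each cube and each target accuracy. The final estimator finds the most favorable profile that is compatible with the pilots, in the manner of Lepski (1990). The lower bounds use the distributions of Lemma \ref{hyp}, which modify the tail beyond a high quantile as in Hall and Welsh (1984).

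The constants $c,C>0$, and those implicit in $\asymp$, may change from line to line. They depend on $(L,m,p,d)$ and, from Lemma \ref{levels} on, on the profiles under which the risk is evaluated. They never depend on $N$ or on the distribution within a class. The same applies to the phrase ``for large $N$''. We write $|R|$ for the volume of a box $R$.

\section{Lemmas}

\begin{lemma}\label{tools}
{\rm (a)} (Bernstein's inequality.) If $\xi_i$ are independent with $E\xi_i=0$ and $|\xi_i|\le2$, then for $y>0$,
\[
P\Bigl(\sum_i\xi_i\ge y\Bigr)\le\exp\Bigl\{-\frac{y^2}{2\sum_iE\xi_i^2+4y/3}\Bigr\}.
\]
{\rm (b)} (Assouad's lemma.) Let $P_\iota$, $\iota\in\{0,1\}^k$, be distributions whose Kullback--Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator of $\iota$ has expected Hamming error at least $k/4$ under some $P_\iota$.
\end{lemma}

See van der Vaart and Wellner (1996, Lemma 2.2.9) and Tsybakov (2009, Theorem 2.12).

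\begin{lemma}\label{stab}
Let $f$ be additive.

{\rm (a)} Under {\rm (C1)}, $|f|_{R,2}\asymp E[f(V)^2\mid Z\in R]^{1/2}$ uniformly over boxes $R$.

{\rm (b)} If $\cG\subset\cB_M$ is transversal, $q\in\{2,\infty\}$ and $R\in\cB_M\cup\{\cZ\}$, then
\[
[f]_{R,q}\le CM\max_{B\in\cG}[f]_{B,q},\qquad |f|_{R,q}\le CM\max_{B\in\cG}|f|_{B,q}.
\]
\end{lemma}

\begin{proof}
(a) Write $f=x^\top\beta+g$. The density of $Z$ given $Z\in R$ is within a factor $L^2$ of the uniform density. Together with $|X|\le1$, this gives $E[f^2\mid Z\in R]^{1/2}\le C|f|_{R,2}$. Conversely, $E[f^2\mid Z]\ge\mathrm{Var}(X^\top\beta\mid Z)\ge|\beta|^2/L$, and $|g|\le|f|+|\beta|$.

(b) We may assume that $\beta=0$. Let $A=\max_{B\in\cG}[f]_{B,q}$. For given $j$ and $i$, take $B\in\cG$ with $j$th side $I_i$, and average over the other coordinates of $B$. By Jensen's inequality, there is a constant $c_{ji}$ with $\|g_j-c_{ji}\|_{L_q(I_i)}\le A$. The intervals $I_i$ and $I_{i+1}$ share half of their length, so $|c_{ji}-c_{j,i+1}|\le2\sqrt2A$. Therefore $\|g_j-c_{j1}\|_{L_q(I_i)}\le3MA$ for all $i$.

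With $\bar c=\sum_jc_{j1}$, we get $|f-\bar c|_{R,q}\le3dMA$ for every $R\in\cB_M$. The same holds for $R=\cZ$, because the cubes with all indices odd tile $\cZ$. This proves the first inequality. The second follows from $|\bar c|\le|f|_{B,q}+3dMA$ for any $B\in\cG$.
\end{proof}

For a region $S$ and a level $w$, let $\mu$ be the distribution of $V$ given $\{Z\in S,\ Y>\tau_w(V)\}$. Let $n$ be $N$ times the probability of this event. Write $\|\cdot\|_\mu$ for the $L_2(\mu)$-norm, and put $D_\mu(\theta,\theta')=\|\gamma-\gamma'\|_\mu+\inf_c\|s-s'-c\|_\mu$.

\begin{lemma}\label{oracle}
Suppose that {\rm (C2)} holds and $n>0$. For $\lambda\ge1$, let
\[
\Delta=\Lambda_w\min_{\theta\in\cT}D_\mu(\theta,\theta_0)+\|\eta_w\|_\mu+\sqrt{\frac{\log|\cT|+\log(Nw)+\lambda}{n}}.
\]
With probability at least $1-e^{-\lambda}$, the fit on $(S,w,\cT)$ satisfies $D_\mu(\hat\theta,\theta_0)\le C\Lambda_w^2\Delta$ and, if $\Delta\le c$,
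\begin{equation}\label{full}
\|\hat\gamma-\gamma_0\|_\mu+\|\hat u+\hat s-u_w-s_0\|_\mu\le C\Lambda_w^2\Delta.
\end{equation}
\end{lemma}

\begin{proof}
To a triple $(\gamma,s,u)$ associate the function $Q=(Q_1,Q_2)$ with
\[
Q_l=u+s+\psi_w(\gamma,\cdot)+b(\alpha_l,\gamma).
\]
Let $Q_0=(Q_{0,1},Q_{0,2})$ and $\hat Q$ correspond to the true triple and to the fit. We use the $\ell_1$-norm on $\mathbb R^2$. By (\ref{pick}), two triples with shapes in $[-L',L']$ satisfy $|\gamma-\gamma'|\le C|Q-Q'|$ pointwise. Using also the formula for $Q_1$, we obtain
\begin{equation}\label{bilip}
c\Lambda_w^{-1}|Q-Q'|\le|\gamma-\gamma'|+|u+s-u'-s'|\le C\Lambda_w|Q-Q'|.
\end{equation}
Take $(\bar\gamma,\bar s)\in\cT$ closest to $\theta_0$ in $D_\mu$, and let $\bar u$ be $u_w+\int(s_0-\bar s)d\mu$ rounded to $N^{-1}\mathbb Z$. This triple is one of the candidates. Since $1/N\le\Delta$, its function $\bar Q$ satisfies $\|\bar Q-Q_0\|_\mu\le C\Delta$.

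Let $G_v$ be the distribution function of the log-excess $U$, given an exceedance and $V=v$. On $[1/4,7/8]\times[-L,L]$, the derivative $\partial b/\partial\alpha$ lies between two positive constants. The definition of $\eta_w$ therefore gives, for $y$ in a fixed neighborhood of zero,
\[
G_v(Q_{0,l}(v)+y)-\alpha_l\ge
\begin{cases}c\min(y,1)-\eta_w(v),&y\ge0,\\ Cy-\eta_w(v),&y<0.\end{cases}
\]
After a change of constants this holds for all $y$, because $G_v$ is monotone and nonnegative. The mirror-image upper bound follows in the same way. Hence, for $|y|\le1$,
\begin{equation}\label{curv}
\mathrm{sgn}(y)\{G_v(\bar Q_l(v)+y)-\alpha_l\}\ge c|y|-C|\bar Q(v)-Q_0(v)|-\eta_w(v).
\end{equation}

For each candidate $Q$, put $f=(Q-\bar Q)/\max(1,\|Q-\bar Q\|_\infty)$. Let $\xi_f$ be the contribution of one observation to (\ref{crit}) at $\bar Q+f$, minus its contribution at $\bar Q$. The check function is $1$-Lipschitz, so $|\xi_f|\le1$ and $NE\xi_f^2\le n\|f\|_\mu^2$. Given an exceedance with $V=v$ and $z\in S$, the mean of $\xi_f$ is
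\[
\sum_{l=1}^2\int_0^{f_l(v)}\{G_v(\bar Q_l(v)+y)-\alpha_l\}\,dy.
\]
Thus (\ref{curv}) and the Cauchy--Schwarz inequality give $NE\xi_f\ge n\|f\|_\mu(c\|f\|_\mu-C\Delta)$.

If $\|f\|_\mu\ge C_1\Delta$ and $C_1$ is large, Lemma \ref{tools}(a) shows that the sum of $\xi_f$ over the sample is nonpositive with probability at most $\exp(-cn\|f\|_\mu^2)\le\exp(-cC_1^2n\Delta^2)$. There are at most $C|\cT|Nw$ candidates. For large $C_1$, all these sums are therefore positive with probability at least $1-e^{-\lambda}$.

The criterion is convex in $Q$, and its value at $\hat Q$ does not exceed its value at $\bar Q$. So the sum associated with $\hat Q$ is nonpositive. On the above event, it follows that
\[
\|\hat Q-\bar Q\|_\mu\le C_1\Delta\max(1,\|\hat Q-\bar Q\|_\infty).
\]
The function $\hat Q-\bar Q$ is uniformly within $C\Lambda_w$ of the constant $(\hat u-\bar u)(1,1)$. Hence $\|\hat Q-\bar Q\|_\infty\le\|\hat Q-\bar Q\|_\mu+C\Lambda_w$. If $C_1\Delta\le1/2$, we conclude that $\|\hat Q-Q_0\|_\mu\le C\Lambda_w\Delta$, and (\ref{bilip}) yields (\ref{full}). This implies the bound on $D_\mu$. If $C_1\Delta>1/2$, that bound holds because $D_\mu(\hat\theta,\theta_0)\le4L'$.
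\end{proof}

From now on, put
\[
\ell=\log N,\qquad M=2\lceil\ell\rceil,\qquad W=\lceil L\log(LN)\rceil.
\]
For $B\in\cB_M$, let $\pi_{B,w}=E[\pi_w(V)\mid Z\in B]$. We have $|B|\asymp\ell^{-d}$ and $\Lambda_w\le C\ell$ for $w\le W$. By (C4),
\begin{equation}\label{step}
\pi_{B,0}=1,\qquad\pi_{B,w}\ge\pi_{B,w-1}/L,\qquad\pi_{B,W}\le1/N.
\end{equation}
Split the sample into two halves of size $\lfloor N/2\rfloor$. A fit computed from one half uses $\lfloor N/2\rfloor$ in place of $N$. Let $n_{B,w}$ count the observations of the second half with $Z_i\in B$ and $Y_i>\tau_w(V_i)$. For $\nu>0$, let $\hat w(B,\nu)$ be the smallest $w\in\{1,\ldots,W\}$ with $n_{B,w}\le\nu|B|$, or $W$ if there is none.

\begin{lemma}\label{levels}
Let $P\in\cP(r)$ and let $N$ be large.

{\rm (a)} If $w\le W$ and $z\in B\in\cB_M$, then $\pi_w(v)\asymp\pi_{B,w}$ and $\eta_w(v)\le C\pi_{B,w}^{r_B}$. For a box $S=R\subset B$, the quantities in Lemma \ref{oracle} satisfy $n\asymp N|R|\pi_{B,w}$ and $\|f\|_\mu\asymp|f|_{R,2}$ for additive $f$.

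{\rm (b)} With probability at least $1-N^{-2}$, we have $N\pi_{B,\hat w(B,\nu)}\asymp\nu$ for all $B\in\cB_M$ and all $\nu\in[\ell^{d+2},N]$.
\end{lemma}

\begin{proof}
(a) For $z,z'\in B$, we have $w|z-z'|_\infty\le2W/M\le C$. So (C4) gives $\pi_w(v)\asymp\pi_{B,w}$. Moreover, $r(z)\ge r_B-C/\ell$ and $\pi_w(v)\ge L^{-W}\ge e^{-C\ell}$. Hence $\pi_w(v)^{r(z)}\le C\pi_w(v)^{r_B}$, and (C3) gives the bound on $\eta_w$. The last assertions follow from (C1) and Lemma \ref{stab}(a).

(b) Let $\bar n_{B,w}=En_{B,w}\asymp N|B|\pi_{B,w}$. By Lemma \ref{tools}(a) and a union bound, with probability at least $1-N^{-2}$,
\[
\bar n_{B,w}/2-C\ell\le n_{B,w}\le2\bar n_{B,w}+C\ell\qquad\text{for all $B$ and all $w\le W$}.
\]
Since $\nu|B|\ge c\ell^2$ and $\bar n_{B,W}\le1$, we get $\bar n_{B,\hat w}\le3\nu|B|$. If $\hat w>1$, then $\bar n_{B,\hat w-1}\ge\nu|B|/3$, and (\ref{step}) gives the lower bound. If $\hat w=1$, then $N\pi_{B,1}\ge N/L\ge\nu/L$.
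\end{proof}

\begin{lemma}\label{pilot}
Let $q\in\{2,\infty\}$. For $B\in\cB_M$ and integers $0\le k\le\ell/2$, there are statistics $\tilde\theta_{B,k}$ that do not depend on the profile and take finitely many values, each a pair of additive functions on $B$, with the following property. For every profile $r$, large $N$ and $P\in\cP(r)$, with probability at least $1-1/N$,
\begin{equation}\label{pilotbound}
D_{B,q}(\tilde\theta_{B,k},\theta_0)\le\ell^{d+7}e^{-k}\qquad\text{whenever }k\le\ell\min\{\kappa(r^*),\kappa_q(r_B)\}.
\end{equation}
\end{lemma}

\begin{proof}
If $e^k\le\ell^{d+6}$, put $\tilde\theta_{B,k}=0$. Then (\ref{pilotbound}) holds because $\Theta$ is bounded. Assume from now on that $e^k>\ell^{d+6}$.

The construction uses at most $CM^dWN^2$ fits. We apply Lemma \ref{oracle} with $\lambda=4\ell$ to each of them. For fits on the second half, we do so conditionally on the first half. With probability at least $1-1/N$, all these bounds and Lemma \ref{levels}(b) hold, and we work on this event. Since every $w\le W$ is covered, the bounds also apply at levels chosen from the data.

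For $w\le W$ and $K\le N$, let $\hat\theta_{B,w,K}$ be the fit on $(B,w,\Theta_K)$ from the first half. Suppose that
\begin{equation}\label{tuning}
N^{-\kappa(r_B)}\le\eps\le1,\qquad K=\lceil\eps^{-1/m}\rceil,\qquad N\pi_{B,w}\asymp\eps^{-2-1/m}.
\end{equation}
The first condition implies $(\eps^{-2-1/m}/N)^{r_B}\le\eps$, so $\eta_w\le C\eps$ on $B$. Also $n\asymp\ell^{-d}\eps^{-2-1/m}$. Thus $\Delta\le C(\ell+\ell^{(d+1)/2})\eps\le C\ell^d\eps$, and
\begin{equation}\label{first}
D_{B,2}(\hat\theta_{B,w,K},\theta_0)\le C\ell^{d+2}\eps.
\end{equation}

\emph{The case $q=2$.} We build a list of global candidates from the first half and select from it with the second half, as in aggregation (Nemirovski 2000). For each transversal $\cG$, each choice of levels $(w_B)_{B\in\cG}$ in $\{1,\ldots,W\}$ and each $K\le N$, pick $\theta\in\Theta_K$ that minimizes
\[
\max_{B\in\cG}D_{B,2}(\theta,\hat\theta_{B,w_B,K}).
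\]
Let $\cT$ be the set of these minimizers. Then $|\cT|\le N(W+1)^{M^d}$, so $\log|\cT|\le C\ell^{d+1}$.

To see that $\cT$ has an accurate member, take $\cG=\{B:r_B\ge r^*\}$, $\eps=N^{-\kappa(r^*)}$ and $K=\lceil\eps^{-1/m}\rceil$. Let $w_B$ be the first level with $N\pi_{B,w}\le\eps^{-2-1/m}$. By (\ref{step}), $w_B\le W$ and (\ref{tuning}) holds for all $B\in\cG$. Compare the corresponding minimizer $\theta^\circ$ with the approximation of $\theta_0$ in $\Theta_K$. By (\ref{first}), $D_{B,2}(\theta^\circ,\theta_0)\le C\ell^{d+2}\eps$ for $B\in\cG$. Lemma \ref{stab}(b) then gives
\[
D_{B,2}(\theta^\circ,\theta_0)\le C\ell^{d+3}N^{-\kappa(r^*)}\qquad\text{for every }B\in\cB_M.
\]

Let $\tilde\theta_{B,k}$ be the fit on $(B,w,\cT)$ from the second half, with $w=\hat w(B,e^{2k})$. For $k$ as in (\ref{pilotbound}), Lemma \ref{levels} gives $n\asymp\ell^{-d}e^{2k}$ and $\eta_w\le C(e^{2k}/N)^{r_B}\le Ce^{-k}$ on $B$. The last step uses $k\le\ell\kappa_2(r_B)$. Since also $N^{-\kappa(r^*)}\le e^{-k}$,
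\[
\Delta\le C\bigl(\ell^{d+4}+1+\ell^{d+1/2}\bigr)e^{-k}.
\]
Therefore $D_{B,2}(\tilde\theta_{B,k},\theta_0)\le C\ell^{d+6}e^{-k}$, which implies (\ref{pilotbound}).

\emph{The case $q=\infty$.} We refit one component at a time on short intervals, as in the two-step method of Wang and Yang (2007). Fix $(B,w,K)$. Write $\hat\theta_{B,w,K}=(\hat\gamma,\hat s)$, and represent both functions as in the definition of $\Theta$. For each $j$, divide the $j$th side of $B$ into $K$ equal intervals $J$, and let $R=\{z\in B:z^{(j)}\in J\}$.

Let $\cT_R$ consist of all pairs obtained by replacing the $j$th components of $\hat\gamma$ and $\hat s$ by polynomials in $z^{(j)}-\min J$, of degree at most $m'$ and with coefficients in $N^{-1}\mathbb Z\cap[-3L,3L]$. These functions are bounded by $L'$, and $\log|\cT_R|\le C\ell$. Let $(\check\gamma_R,\check s_R,\check u_R)$ be the fit on $(R,w,\cT_R)$ from the second half.

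Denote the components of $\gamma_0$ and $\hat\gamma$ by $g_{0i}$ and $\hat g_i$. Take the Taylor polynomial of $g_{0j}$ at $\min J$, add the mean of $\sum_{i\ne j}(g_{0i}-\hat g_i)$ over $B$, and round the coefficients toward zero. On $R$, the resulting candidate differs from $\gamma_0$ by the linear part of $\hat\gamma-\gamma_0$, the sum of the centered functions $\hat g_i-g_{0i}$, $i\ne j$, and a remainder of order $K^{-m}+1/N$. This sum has the same norm in $L_2(R)$ as in $L_2(B)$, and centered components are orthogonal in $L_2(B)$. Treating $s$ in the same way, we obtain
\begin{equation}\label{approx}
\min_{\theta\in\cT_R}D_{R,2}(\theta,\theta_0)\le D_{B,2}(\hat\theta_{B,w,K},\theta_0)+C(K^{-m}+1/N).
\end{equation}

Now take $K=\lceil e^{k/m}\rceil$ and $w=\hat w(B,e^{(2+1/m)k})$. For $k\le\ell\kappa(r_B)$, Lemma \ref{levels}(b) gives (\ref{tuning}) with $\eps=e^{-k}$. For the fit on $R$, we have $n\asymp\ell^{-d}e^{2k}$. So (\ref{first}) and (\ref{approx}) give $\Delta\le C\ell^{d+3}e^{-k}\le C\ell^{-3}$. By (\ref{full}),
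\begin{equation}\label{slab}
|\check\gamma_R-\gamma_0|_{R,2}+|\check u_R+\check s_R-u_w-s_0|_{R,2}\le C\ell^{d+5}e^{-k}.
\end{equation}

For additive $f=x^\top\beta+g$, let $A_jf(t)$ be the mean of $g$ over $\{z\in B:z^{(j)}=t\}$. By Jensen's inequality, (\ref{slab}) bounds $\|A_j\check\gamma_R-A_j\gamma_0\|_{L_2(J)}$. On $J$, the function $A_j\check\gamma_R$ is a polynomial of degree at most $m'$, and $A_j\gamma_0$ is within $LK^{-m}$ of such a polynomial. For these polynomials, the norms of $L_2(J)$ and $L_\infty(J)$ are equivalent with constants independent of $J$. Hence
\[
\sup_J|A_j\check\gamma_R-A_j\gamma_0|\le C\ell^{d+5}e^{-k}.
\]
The same bound holds for $A_j(\check u_R+\check s_R)-A_j(u_w+s_0)$.

Every additive $f$ satisfies, for $z\in B$,
\[
f(v)=x^\top\beta+\sum_{j=1}^dA_jf(z^{(j)})-(d-1)\overline{A_1f},
\]
where the bar denotes the mean over the first side of $B$. For $f=\gamma_0$ and $f=u_w+s_0$, substitute into the right-hand side the piecewise estimates of $A_jf$ just obtained, and the linear coefficients of $\hat\gamma$ and $\hat s$. This defines $\tilde\theta_{B,k}$. The errors of the linear coefficients are bounded by (\ref{first}). Thus $D_{B,\infty}(\tilde\theta_{B,k},\theta_0)\le C\ell^{d+5}e^{-k}$, which implies (\ref{pilotbound}).
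\end{proof}

We next define the distributions for the lower bounds. Let $a$ range over a fixed compact subset of $(0,\infty)$, let $\eps>0$, and put $t_0=e^{-\eps}a^{-1}\log(1/\eps)$. Let $h:\cZ\to[-\eps,\eps]$ be measurable. Let $f$ be a function of one coordinate $z^{(j)}$ with
\begin{equation}\label{fcond}
|f|\le\eps,\qquad\int_0^1f=0,\qquad\|f\|_{C^m}\le c_1.
\end{equation}
Here $c_1\le1$ is so small that (\ref{fcond}) implies $\|e^f\|_{C^m}\le L$.

Take $Z$ uniform on $\cZ$ and, if $p\ge1$, take $X$ independent of $Z$ with a fixed distribution satisfying (C1). Given $V=v$, let $T>0$ have hazard rate $e^{-h(z)}$ on $(0,t_0)$ and $e^{-f(z^{(j)})}$ on $[t_0,\infty)$. Put $Y=e^T$ in (S1), $Y=-e^{-T}$ in (S2), and $Y=T$ in (S3). Denote the distribution of $(Y,V)$ by $P_{h,f}$.

\begin{lemma}\label{hyp}
Let $\eps$ be sufficiently small. If $h(z)=f(z^{(j)})$ wherever $r(z)>a$, then $P_{h,f}\in\cP(r)$, with a parameter $\theta_f$ that does not depend on $h$. For $f,f'$ satisfying {\rm (\ref{fcond})} with the same $j$,
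\[
\mathrm{KL}(P_{h,f},P_{h,f'})\le2\eps^{1/a}\|f-f'\|_2^2,\qquad
D_{\cZ,q}(\theta_f,\theta_{f'})\ge\tfrac12\|f-f'\|_q.
\]
In {\rm (S1)} and {\rm (S2)}, the shape term alone satisfies the second inequality.
\end{lemma}

\begin{proof}
In each scenario, $Y>\tau_w$ means $T>w$, and the excess is an increasing function of $T-w$. If $T-w$ is exponential with mean $e^f$, then the excess is a GPD with
\[
(\gamma_0,\log\sigma_w)=(e^f,\,w+f),\qquad(-e^f,\,-w+f),\qquad(0,\,f)
\]
in (S1), (S2) and (S3), respectively. These functions satisfy (C2), with $s_0=f$ for the zero offset and $s_0=0$ for the logarithmic offset. This defines $\theta_f$.

We have
\[
-\log\pi_w(v)=\min(w,t_0)e^{-h(z)}+(w-t_0)_+e^{-f(z^{(j)})}.
\]
Both hazard rates lie in $[1/2,2]$. For small $\eps$, the first term varies over $\cZ$ by at most $t_0(e^\eps-e^{-\eps})\le1$. The second term is $2w$-Lipschitz. Since $L\ge10$, (C4) follows.

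If $w\ge t_0$ or $h(z)=f(z^{(j)})$, then $\eta_w(v)=0$. Otherwise, $r(z)\le a$ and $\pi_w(v)\ge\exp(-t_0e^\eps)=\eps^{1/a}$. Both the conditional survival function of $T-w$ and that of the exponential distribution with mean $e^f$ lie between $\exp(-ye^\eps)$ and $\exp(-ye^{-\eps})$. They therefore differ by at most $2\eps\sup_{y>0}ye^{-y}\le\eps$. Thus $\eta_w(v)\le\eps\le\pi_w(v)^{r(z)}$, which proves (C3).

The distributions $P_{h,f}$ and $P_{h,f'}$ agree on $\{T\le t_0\}$. Hence
\[
\mathrm{KL}(P_{h,f},P_{h,f'})=E\bigl[P(T>t_0\mid Z)\{e^{f-f'}-1-(f-f')\}\bigr].
\]
For small $\eps$, we have $P(T>t_0\mid Z)\le\exp(-t_0e^{-\eps})\le2\eps^{1/a}$, and the term in braces is at most $(f-f')^2$.

Finally, $|e^f-e^{f'}|\ge|f-f'|/2$ gives the separation in (S1) and (S2). In (S3), $\inf_c\|f-f'-c\|_q\ge\|f-f'\|_q/2$ because $f-f'$ has mean zero.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
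In this proof, $M$ is the fixed integer of the theorem, and constants may depend on $M$ and $a$. The measure $\mu$ is within constant factors of the distribution of $V$ given $Z\in S$. Moreover, $n\asymp Np_N$ and $\|\eta_w\|_\mu\le Cp_N^a$. Apply Lemma \ref{oracle} with $\cT=\Theta_K$ and $\lambda=K$. Then $\Delta\le C\Lambda_w^{-3}\eps_N$, so the left-hand side of (\ref{full}) is at most $C\eps_N/\Lambda_w$.

By Lemma \ref{stab}(a), $|f|_{B,2}\le C\|f\|_\mu$ for additive $f$ and each cube $B$ of the transversal family. Both parts of Lemma \ref{stab} then give
\[
\|\hat\gamma-\gamma_0\|_{L_2}+\|\hat u+\hat s-u_w-s_0\|_{L_2}\le C\eps_N/\Lambda_w.
\]
The Lipschitz property of $\psi_w$ yields the bound for $\log\hat\sigma$. The last assertion follows from $\kappa(a)(2+1/m+1/a)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\kappa\le\kappa_q$, the upper bound is the sufficiency part of Theorem \ref{T3} with $\cR=\{r\}$ and $\zeta(r)=\kappa(r^*)$. That part is proved below without using the present theorem.

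For the lower bound, take a slice $\cZ_{j,t}$ on which $r\le r^*$. Let $J\subset[0,1]$ be an interval of length $1/\ell$ that contains $t$. For a suitable $C$, we have $r(z)\le a:=r^*+C/\ell$ whenever $z^{(j)}\in J$. Note that $N^{-\kappa(a)}\asymp N^{-\kappa(r^*)}$.

Fix an infinitely differentiable $\phi$ with support in $(0,1)$, $\int\phi=0$ and $\|\phi\|_\infty=1$. Put
\[
\eps=c_0N^{-\kappa(a)},\qquad\omega=N^{-\kappa(a)/m},\qquad k=\lfloor1/(\ell\omega)\rfloor,\qquad t_i=\min J+(i-1)\omega,
\]
and define
\[
f_\iota(y)=\eps\sum_{i=1}^k\iota_i\,\phi\bigl((y-t_i)/\omega\bigr),\qquad\iota\in\{0,1\}^k.
\]
For a small fixed $c_0\le1/2$, these functions satisfy (\ref{fcond}). They vanish outside $J$, so $P_{0,f_\iota}\in\cP(r)$ by Lemma \ref{hyp}. If two indices differ in one coordinate, the divergence between the distributions of the samples is at most $2N\eps^{2+1/a}\omega\le2c_0^2\le1/2$.

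Given an estimator $\hat\theta$, let $\hat\iota$ minimize $D_{\cZ,q}(\hat\theta,\theta_{f_\iota})$. By the triangle inequality and Lemma \ref{hyp},
\[
D_{\cZ,q}(\hat\theta,\theta_{f_\iota})^2\ge\frac1{16}\|f_{\hat\iota}-f_\iota\|_2^2=\frac{\eps^2\omega\|\phi\|_2^2}{16}\sum_{i=1}^k|\hat\iota_i-\iota_i|.
\]
Lemma \ref{tools}(b) gives $\Risk_q(\hat\theta,r)^2\ge ck\omega\eps^2\ge c\ell^{-1}N^{-2\kappa(r^*)}$. In (S1) and (S2), the same argument applies to the shape term alone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Sufficiency.} Let $k(r)=\lfloor\ell\zeta(r)\rfloor$. Call $(r,\theta)\in\cR\times\Theta$ \emph{feasible} if
\[
D_{B,q}(\theta,\tilde\theta_{B,k})\le\ell^{d+7}e^{-k}\qquad\text{for all }B\in\cB_M\text{ and }0\le k\le\min\{k(r),\ell\kappa_q(r_B)\}.
\]
Choose a feasible pair $(\hat r,\hat\theta)$ for which the integer $k(\hat r)$ is largest. If there is no feasible pair, put $\hat\theta=0$. The pilots take finitely many values. We fix one choice for each of their configurations, so $\hat\theta$ is measurable.

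Let $P\in\cP(r)$ with $r\in\cR$, and suppose that (\ref{pilotbound}) holds. By the first condition in (\ref{char}), the pair $(r,\theta_0)$ is feasible. Thus $k(\hat r)\ge k(r)$, and the second condition gives
\[
k(r)\le\ell\min\{\zeta(r),\zeta(\hat r)\}\le\ell\kappa_q\bigl((r\wedge\hat r)^*\bigr).
\]
By (\ref{trans}), the family $\cG=\{B:(r\wedge\hat r)_B\ge(r\wedge\hat r)^*\}$ is transversal. For $B\in\cG$, both $\ell\kappa_q(r_B)$ and $\ell\kappa_q(\hat r_B)$ are at least $k(r)$. So the constraint with index $(B,k(r))$ applies to both $\theta_0$ and $\hat\theta$, and
\[
D_{B,q}(\hat\theta,\theta_0)\le2\ell^{d+7}e^{-k(r)},\qquad B\in\cG.
\]
Lemma \ref{stab}(b) gives $D_{\cZ,q}(\hat\theta,\theta_0)\le C\ell^{d+8}N^{-\zeta(r)}$, with $C$ independent of $\hat r$. The loss is bounded on $\Theta$, and (\ref{pilotbound}) fails with probability at most $1/N\le N^{-2\zeta(r)}$. This proves the risk bound.

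\emph{Necessity.} The first condition in (\ref{char}) follows from the lower bound of Theorem \ref{T2}. For the second, fix $r,r'\in\cR$. As before, there are $j$ and an interval $J$ of length $1/\ell$ such that
\[
(r\wedge r')(z)\le a:=(r\wedge r')^*+C/\ell\qquad\text{whenever }z^{(j)}\in J.
\]
Put $\eps=c_0N^{-\kappa_q(a)}$. Let $\omega=1/\ell$ if $q=2$, and $\omega=N^{-\kappa(a)/m}$ if $q=\infty$. Define
\[
f(y)=\eps\phi\bigl((y-\min J)/\omega\bigr),\qquad h(z)=f(z^{(j)})I\{r(z)\le a\}.
\]
For small $c_0$ and large $N$, the function $f$ satisfies (\ref{fcond}) and vanishes outside $J$.

Since $h=0$ wherever $r>a$, we have $P_{h,0}\in\cP(r)$. If $h(z)\ne f(z^{(j)})$, then $z^{(j)}\in J$ and $r(z)>a$, so $r'(z)\le a$. Hence $P_{h,f}\in\cP(r')$. By Lemma \ref{hyp}, the divergence between the distributions of the two samples is at most $2N\eps^{2+1/a}\omega\le1/2$, and the two parameters are at $D_{\cZ,q}$-distance at least $c\eps\ell^{-1/2}$. Lemma \ref{tools}(b) with $k=1$ shows that every estimator satisfies
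\[
\max\{\Risk_q(\hat\theta,r),\Risk_q(\hat\theta,r')\}\ge c\,\ell^{-1/2}N^{-\kappa_q((r\wedge r')^*)}.
\]
The second condition in (\ref{char}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $r,r'$ be profiles and $a=\min\{r^{\med},(r')^{\med}\}$. In each slice, the closed sets $\{r\ge a\}$ and $\{r'\ge a\}$ have measure at least $1/2$. If they were disjoint, their union would be a closed set of full measure, and hence the whole slice. This is impossible because a slice is connected. Therefore $(r\wedge r')^*\ge a$, and $\zeta_q$ satisfies (\ref{char}).

Now suppose that $\zeta\ge\zeta_q$ is attainable and that $\zeta(r)>\zeta_q(r)$ for some $r$. Theorem \ref{T3} gives $\zeta(r)\le\kappa(r^*)$, so $\zeta_q(r)=\kappa_q(r^{\med})$. Choose $r^{\med}<a_1<a_2$ with $\kappa_q(a_2)<\zeta(r)$. Since $\zeta(r)\le\kappa_q(r^*)$, we have $a_2<r^*$.

There is a slice $\cZ_{j,t}$ in which $\{r\ge a_1\}$ has measure less than $1/2$. The set $E=\{z\in\cZ_{j,t}:r(z)\ge a_2\}$ is nonempty because $a_2<r^*$. For small $\delta\le1/4$, the $\delta$-neighborhood of $E$ has measure at most $1/2$ in every slice. Indeed, its projection onto $\cZ_{j,t}$ lies in $\{r\ge a_1\}$ by continuity, which covers the slices in direction $j$. In the other slices, its measure is at most $2\delta$.

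Define the profile
\[
r'(z)=a_2+(r^*-a_2)\min\{1,\mathrm{dist}(z,E)/\delta\}.
\]
Then $(r')^{\med}=(r')^*=r^*$, so $\zeta(r')\ge\zeta_q(r')=\kappa(r^*)\ge\zeta(r)$. On the other hand, $r\wedge r'\le a_2$ on $\cZ_{j,t}$, and hence $(r\wedge r')^*\le a_2$. Theorem \ref{T3} gives
\[
\zeta(r)=\min\{\zeta(r),\zeta(r')\}\le\kappa_q(a_2),
\]
which contradicts the choice of $a_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CK} Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. {\it Statistica Sinica} {\bf 25} 1133--1144.

\bibitem{CM} Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

\bibitem{CD} Chavez-Demoulin, V. and Davison, A. C. (2005). Generalized additive modelling of sample extremes. {\it Journal of the Royal Statistical Society, Series C} {\bf 54} 207--222.

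\bibitem{CZ} Chen, L. and Zhou, C. (2026). Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137.

\bibitem{Ch} Chernozhukov, V. (2005). Extremal quantile regression. {\it Annals of Statistics} {\bf 33} 806--839.

\bibitem{DGG} Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. {\it Bernoulli} {\bf 19} 2557--2589.

\bibitem{DPS} Daouia, A., Padoan, S. A. and Stupfler, G. (2024). Optimal weighted pooling for inference about the tail index and extreme quantiles. {\it Bernoulli} {\bf 30} 1287--1312.

\bibitem{DS} Davison, A. C. and Smith, R. L. (1990). Models for exceedances over high thresholds. {\it Journal of the Royal Statistical Society, Series B} {\bf 52} 393--442.

\bibitem{dHF} de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem{dHZ} de Haan, L. and Zhou, C. (2021). Trends in extreme value indices. {\it Journal of the American Statistical Association} {\bf 116} 1265--1279.

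\bibitem{Dr} Drees, H. (2001). Minimax risk bounds in extreme value theory. {\it Annals of Statistics} {\bf 29} 266--294.

\bibitem{HW} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Annals of Statistics} {\bf 12} 1079--1084.

\bibitem{Ka} Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. {\it Journal of the American Statistical Association} {\bf 111} 132--144.

\bibitem{KB} Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} {\bf 46} 33--50.

\bibitem{LST} Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

\bibitem{Le} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory of Probability and Its Applications} {\bf 35} 454--466.

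\bibitem{LP} Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

\bibitem{Ne} Nemirovski, A. (2000). Topics in non-parametric statistics. In {\it Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1738, 85--277. Springer, Berlin.

\bibitem{Pi} Pickands, J. (1975). Statistical inference using extreme order statistics. {\it Annals of Statistics} {\bf 3} 119--131.

\bibitem{Sm} Smith, R. L. (1987). Estimating tails of probability distributions. {\it Annals of Statistics} {\bf 15} 1174--1207.

\bibitem{St} Stone, C. J. (1985). Additive regression and other nonparametric models. {\it Annals of Statistics} {\bf 13} 689--705.

\bibitem{Ts} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.

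\bibitem{WY} Wang, L. and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. {\it Annals of Statistics} {\bf 35} 2474--2503.

\bibitem{Ya} Yang, T. T. (2025). On the rank condition of tail index regressions and a comparative study with extremal quantile regression. arXiv:2510.01535.

\bibitem{Yo} Yoshida, T. (2023). Asymptotic theory for extreme value generalized additive models. arXiv:2303.02402. Conditions and numbering refer to the revised version.

\bibitem{Yn} Youngman, B. D. (2022). evgam: an R package for generalized additive extreme value models. {\it Journal of Statistical Software} {\bf 103}(3) 1--26.

\end{thebibliography}

\end{document}
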